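# Minimax Regret of On-Line Estimation with the Multivariate Gaussian Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line density estimation game of Dasgupta and Hsu, in which a learner predicts each point of a bounded sequence with a Gaussian of arbitrary mean and covariance. They showed that follow-the-leader has linear worst-case regret, and asked for the minimax strategy. We prove that every strategy has linear worst-case regret. We determine the optimal slope up to absolute constant factors, for every dimension and every amount of hallucinated variance, and give an explicit strategy that attains it. In one dimension we find the exact optimal slope for strategies that do not know the horizon.

## 1 Introduction

In on-line Gaussian density estimation, a learner commits in each trial $t$ to a Gaussian on $\mathbb{R}^d$. It then sees a point $x_t$ of norm at most $r$ and pays the negative log-likelihood of that point. Its *regret* is its total loss minus that of the best single Gaussian in hindsight. To keep the latter finite, Dasgupta and Hsu (2007) add a hallucinated zeroth trial with variance $\tilde\sigma^2$ in every direction. The game then depends only on $d$, the number of trials $T$, and the ratio
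$$\rho=\tilde\sigma^2/r^2 .$$

Dasgupta and Hsu proved that follow-the-leader (FTL) has regret at most $d(\rho^{-1}+4\rho^{-2})(T+1)+O(d\ln (T+1))$. For $\rho\ge1$ they gave sequences on which its regret is $\Omega(dT/\rho^2)$. These bounds concern one strategy, and leave open whether another could have logarithmic regret.

Let $V_T$ be the minimax regret over all strategies, including those that know $T$. We show the following.

- For $T\ge Cd^2(1+\rho)^2e^{\rho/2}$, and with absolute constants throughout,
$$V_T=\Theta\big(\Phi(d,\rho)\,T\big),\qquad 
\Phi(d,\rho)=\begin{cases} d\ln(2/\rho), & \rho<1,\\ d\,e^{-2\rho}+e^{-\rho/2}, & \rho\ge1.\end{cases}$$
So no amount of hallucinated variance permits sublinear regret.
- The upper bound is attained by an efficient strategy that does not know $T$. The worst-case regret per trial of FTL is at least $d/(4\rho)$, so the dependence on $\rho$ improves exponentially, both as $\rho\to0$ and as $\rho\to\infty$.
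- For $d=1$, we find the exact optimal regret per trial among strategies that do not know $T$. For $\rho\le1$ it is
$$\frac12\ln\frac{1+1/\rho}{\ln(2+1/\rho)} .$$
At $\rho=1$ this is about $0.30$, where the earlier upper bound is $5$.
- For every strategy that does not know $T$ and every sublinear function $f$, there is a single infinite sequence on which the regret is at least $f(T)$ infinitely often.

The two terms of $\Phi$ for $\rho\ge1$ come from different adversaries. One rests at the center of the ball and makes rare excursions in all $d$ directions. The other rests near the boundary and makes rare excursions across a diameter. These are twice as long, but the upper bound shows that the extra length can be exploited in essentially one direction only.

### 1.1 Related Work

The closest work is that of Dasgupta and Hsu (2007). We use their protocol and their formula for the best fixed loss. We also borrow their idea of surprising the learner after a long quiet period, and their trace-of-the-inverse potential, which enters our strategy for small $\rho$. They attribute the minimax question to Takimoto and Warmuth (2000), who solved the fixed-covariance game. In that game the regret is logarithmic (see also Azoury and Warmuth, 2001).

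Later work on exponential families obtained logarithmic regret, under regularity conditions, by flattening the leader (Kotłowski, Grünwald and de Rooij, 2010) or by sequential normalized maximum likelihood (Kotłowski and Grünwald, 2011). Orlitsky and Santhanam (2014) study universal compression of Gaussian sources with unknown parameters. These predictors may use densities outside the family, which the present game does not allow.

For predictors inside a one-parameter family, Grünwald and Kotłowski (2010) proved an asymptotic lower bound of $\frac12\ln T$ times the ratio of the true variance of the sufficient statistic to its variance under the model. That phenomenon also drives our multivariate lower bounds, but we need a non-asymptotic form of it in which the ratio is proportional to $T$. To our knowledge, no linear lower bound for all strategies was known in the present game.

Two other ingredients have precedents. Drawing the data from a Beta mixture, or equivalently a Pólya urn, is a standard lower bound technique (Vovk, 2001). Our univariate update is essentially gradient descent on $\ln\sigma^2$, an instance of Riemannian gradient descent (Bonnabel, 2013).

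## 2 On-Line Univariate Gaussian Density Estimation

We begin with one dimension, where the answer is exact. The notation and the first lemma are given for general $d$, since Section 3 also needs them. Rescaling the data does not change the regret, so we take $r=1$ and $\tilde\sigma^2=\rho$.

In trial $t=0,1,2,\dots$ the learner chooses a mean $\mu_t\in\mathbb{R}^d$ and a covariance $\Sigma_t\succ0$. If $t\ge1$, it then observes $x_t$ with $\|x_t\|\le1$. It pays $\ell_t(\mu_t,\Sigma_t)$, where
$$2\ell_t(\mu,\Sigma)=(x_t-\mu)^\top\Sigma^{-1}(x_t-\mu)+\ln|\Sigma|\qquad(t\ge1),$$
$$2\ell_0(\mu,\Sigma)=\mathrm{Tr}\big(\Sigma^{-1}(\rho I+\mu\mu^\top)\big)+\ln|\Sigma| .$$
Here $|\Sigma|$ is the determinant. The minimum of $2\ell_0$ is $d+d\ln\rho$, attained at $(0,\rho I)$.

Let $L_T(\mathcal A)$ be the loss of strategy $\mathcal A$ over trials $0,\dots,T$, and let $L_T^*$ be the least loss of a fixed Gaussian over the same trials. Define
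$$R_T(\mathcal A)=L_T(\mathcal A)-L_T^*,\qquad V_T=\inf_{\mathcal A}\sup_{x_1,\dots,x_T}R_T(\mathcal A).$$
Strategies are deterministic unless stated otherwise. A strategy is *horizon-free* if it does not depend on $T$. Its *slope* is
$$\overline R(\mathcal A)=\limsup_{T\to\infty}\ \frac1T\sup_{x_1,\dots,x_T}R_T(\mathcal A).$$

### 2.1 The Best Fixed Gaussian

Put $x_0=0$, and define
$$m_t=\frac1t\sum_{i=0}^{t-1}x_i,\qquad \delta_t=\sqrt{\frac t{t+1}}\,(x_t-m_t),\qquad S_t=\sum_{i=1}^t\delta_i\delta_i^\top,\qquad Y_t=\rho I+S_t .$$
Then $S_t$ is the scatter matrix of $x_0,\dots,x_t$. Hence for every $b\in\mathbb{R}^d$,
$$S_t=\sum_{i=0}^t(x_i-m_{t+1})(x_i-m_{t+1})^\top\preceq\sum_{i=0}^t(x_i-b)(x_i-b)^\top. \tag{1}$$
The best fixed Gaussian is $(m_{T+1},Y_T/(T+1))$ (Dasgupta and Hsu, 2007, Eq. (7)). Its loss satisfies
$$2L_T^*=(T+1)\Big(d+\ln\Big|\frac{Y_T}{T+1}\Big|\Big)=(T+1)\ln|Y_T|-d\ln T!+d(1-s_T), \tag{2}$$
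where $s_T=\int_1^{T+1}\ln x\,dx-\ln T!\in[0,\ln(T+1)]$.

We also use the population version of this fact. If $x$ is random with covariance $\Sigma'\succ0$, then for all $\mu$ and $\Sigma$,
$$\mathbb E\big[(x-\mu)^\top\Sigma^{-1}(x-\mu)\big]+\ln|\Sigma|\ \ge\ d+\ln|\Sigma'| . \tag{3}$$

### 2.2 Regret from a Potential

All our upper bounds use the following telescoping argument.

**Lemma 1.** *Suppose the learner plays $(m_t,(tK_t)^{-1})$ in trial $t\ge1$, and that numbers $F_{t-1},F_t$ satisfy*
$$\text{(i)}\quad\delta_t^\top K_t\delta_t\le F_t-F_{t-1},\qquad\qquad\text{(ii)}\quad-\ln|K_t|\le F_{t-1}.$$
*Then $2\ell_t\le(t+1)F_t-tF_{t-1}-d\ln t$. If the hypotheses hold for $t=1,\dots,T$ and the learner plays $(0,\rho I)$ in trial $0$, then*
$$2R_T\le(T+1)\big(F_T-\ln|Y_T|\big)+d\ln\rho-F_0+d\ln(T+1). \tag{4}$$

*Proof.* We have $2\ell_t=(t+1)\delta_t^\top K_t\delta_t-\ln|K_t|-d\ln t$. Apply (i) and (ii), sum over $t$, and subtract (2). □

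For comparison, FTL uses $K_t=Y_{t-1}^{-1}$. With $q_t=\delta_t^\top Y_{t-1}^{-1}\delta_t$ we have $|Y_t|=(1+q_t)|Y_{t-1}|$, and the same calculation gives
$$2R_T(\mathrm{FTL})=\sum_{t=1}^T(t+1)\big(q_t-\ln(1+q_t)\big)+d\,s_T .$$
Present zeros, followed in the last $kd$ trials by $k$ copies of each unit vector $e_i$. Letting $T\to\infty$ and then $k\to\infty$ shows that
$$\overline R(\mathrm{FTL})\ge\frac d2\sum_{j\ge0}\Big(\frac1{\rho+j}-\ln\Big(1+\frac1{\rho+j}\Big)\Big)=\frac d2\big(\ln\rho-\psi(\rho)\big)\ge\frac d{4\rho}.$$
Here $\psi$ is the digamma function. We use the standard facts that, for $y>0$,
$$\psi(y+1)=\psi(y)+\frac1y,\qquad \frac1{2y}<\ln y-\psi(y)<\frac1y. \tag{5}$$

### 2.3 The Optimal Slope

For the rest of Section 2, let $d=1$. Define
$$\alpha=\min_{0\le b\le1}\frac{\rho+b^2}{(1+b)^2}=\begin{cases}\rho/(1+\rho),&\rho\le1,\\(1+\rho)/4,&\rho\ge1.\end{cases}$$
Let $\varphi(u)=ue^{1/u}$, let $\varphi^k$ be its $k$th iterate, and put
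$$\Gamma=\inf_{u>0}\ \sup_{k\ge0}\ \frac{\varphi^k(u)}{\alpha+k}.$$
Theorems 1 and 2 below show that the infimum of $\overline R(\mathcal A)$ over horizon-free strategies is exactly $\frac12\ln\Gamma$.

The function $\varphi$ is convex. It decreases on $(0,1]$, increases on $[1,\infty)$, and has minimum value $e$. The increment $\varphi(u)-u$ decreases in $u$, and for $u\ge1$ it lies between $1+1/(2u)$ and $2$. It follows that $\Gamma<\infty$. It also follows that $\varphi^k(u)-k\ge\varphi^{k-1}(e)-k\to\infty$, so $\Gamma>1$.

For $\rho\le1$ there is a closed form. Take $u=1/\ln(1+1/\alpha)<1$. Then $\varphi(u)-u=u/\alpha$, so $\varphi^k(u)\le(u/\alpha)(\alpha+k)$, with equality for $k=0,1$. A larger starting point does worse at $k=0$, and a smaller one does worse at $k=1$. Hence $\Gamma=u/\alpha$, which gives the formula in the introduction.

### 2.4 Lower Bounds

We encode the learner's cumulative loss in a number $u_t$. In every trial, Nature can either raise $u_t$ slowly by repeating one point, or raise it to about $\varphi(u_{t-1})$ by playing a distant point.

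**Theorem 1.** *For $d=1$, every horizon-free strategy has $\overline R(\mathcal A)\ge\frac12\ln\Gamma$.*

*Proof.* Suppose $\overline R(\mathcal A)<\frac12\ln\gamma$. We show that $\gamma\ge\Gamma$.

Let $b$ attain the minimum defining $\alpha$, and let $D=1+b$. Nature uses only the points $b$ and $-1$. If $-1$ has been played $k$ times by trial $t$, then (1) gives $Y_t\le D^2(\alpha+k)$. Define $u_t>0$ by
$$2L_t(\mathcal A)=(t+1)\ln(D^2u_t)-\ln t!\,.$$
By (2), $2R_t=(t+1)\ln(D^2u_t/Y_t)+s_t-1$. So there is a $t_0$ such that, on all these sequences,
$$u_t\le\gamma(\alpha+k)\qquad\text{for }t\ge t_0. \tag{6}$$

The definition of $u_t$ gives
$$(t+1)\ln(u_t/u_{t-1})=2\ell_t+\ln t-\ln(D^2u_{t-1}).$$
Let $A_t$ and $B_t$ be the values this quantity takes when $x_t=b$ and when $x_t=-1$, respectively. Put $p=u_{t-1}/(t+1)$. If $p<1$, apply (3) to the distribution with mass $p$ at $-1$ and mass $1-p$ at $b$. This gives
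$$(1-p)A_t+pB_t\ge1+\ln\frac{(1-p)t}{t+1}. \tag{7}$$

Fix an integer $j\ge4$ and let $\varepsilon=1/j$. Nature first plays $b$ up to a time $t_1\ge t_0$. We take $t_1$ so large that, whenever $t>t_1$ and $u_{t-1}\le\gamma(\alpha+j)$, we have $p<1$ and the right side of (7) is at least $1-\varepsilon$. After that, Nature plays $b$ if $A_t\ge\varepsilon$ and plays $-1$ otherwise, until $-1$ has been played $j+1$ times. By (6), the condition on $u_{t-1}$ holds throughout this phase.

A play of $b$ in this phase raises $\ln u$ by at least $\varepsilon/(t+1)$. At a play of $-1$, (7) gives $pB_t\ge1-2\varepsilon$, that is,
$$u_t\ge u_{t-1}\exp\big((1-2\varepsilon)/u_{t-1}\big).$$
Since $u_t$ is increasing and bounded while $\sum1/(t+1)$ diverges, all $j+1$ plays of $-1$ occur. Let $v_k$ be the value of $u$ just before the $(k+1)$st of them. Then
$$v_k\le\gamma(\alpha+k)\quad(k\le j),\qquad v_{k+1}\ge v_ke^{(1-2\varepsilon)/v_k}\quad(k<j).$$

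In particular $v_0e^{1/(2v_0)}\le\gamma(\alpha+1)$, so all the $v_k$ are bounded away from zero uniformly in $j$. Let $j\to\infty$ along a subsequence on which every $v_k$ converges. The limits satisfy $v_k\le\gamma(\alpha+k)$ and $v_{k+1}\ge\varphi(v_k)$ for all $k$. Since $\varphi\ge e$ and $\varphi$ increases on $[1,\infty)$, induction gives $v_k\ge\varphi^k(v_0)$. Hence $\gamma\ge\Gamma$. □

Dasgupta and Hsu showed that FTL has $\limsup_TR_T/T\le0$ on each fixed sequence. For small $\rho$, this property forces a slope of order at least $1/\rho$, far above the optimum.

**Corollary 1.** *Let $d=1$ and $\rho\le1$. If a horizon-free strategy has $\limsup_TR_T/T\le0$ on each fixed sequence, then its slope is at least $\frac12\big(1+1/\rho-\ln(2+1/\rho)\big)$.*

*Proof.* On the constant sequence $b,b,\dots$ the hypothesis gives $\limsup u_t\le\alpha$. Enlarging $t_1$ in the proof above therefore ensures that $v_0\le\alpha<1$ in the limit. Then $\gamma(\alpha+1)\ge\varphi(v_0)\ge\varphi(\alpha)$. Finally, substitute $1/\alpha=1+1/\rho$. □

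### 2.5 Upper Bounds

After an initial period, our strategy plays mean $m_t$ and variance $U_{t-1}/t$, where
$$U_t=U_{t-1}\exp\big(\delta_t^2/U_{t-1}\big). \tag{8}$$
FTL uses the linearization of this update. With (8), both conditions of Lemma 1 hold with equality for $F_t=\ln U_t$. It therefore suffices to keep $U_t/Y_t$ small. The next lemma shows that Nature gains nothing from short excursions.

**Lemma 2.** *For $\gamma>0$, let $\mathcal C=\{(u,y):u>0,\ \varphi^k(u)\le\gamma(y+k)\text{ for all }k\ge0\}$. If $(u,y)\in\mathcal C$ and $0\le s\le1$, then $(ue^{s/u},y+s)\in\mathcal C$.*

*Proof.* Each $\varphi^k$ is convex, because $\varphi$ is convex, takes values in $[e,\infty)$, and is increasing there. So $\mathcal C$ is convex. It contains $(\varphi(u),y+1)$, and it is closed under increasing the second coordinate.

Let $s'=(e^{s/u}-1)/(e^{1/u}-1)$, which lies in $[0,s]$ by convexity of the exponential. Then
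$$(ue^{s/u},\,y+s')=(1-s')\,(u,y)+s'\,(\varphi(u),y+1)\in\mathcal C,$$
and the claim follows. □

**Theorem 2.** *For $d=1$ and every $\gamma>\Gamma$, there is a horizon-free strategy with $R_T\le\frac T2\ln\gamma+O(\ln T)$, uniformly over all sequences.*

*Proof.* Choose $u_*>0$ and $\eta\in(0,1]$ such that $(u_*,\alpha/(1+\eta)^2)\in\mathcal C$. Let $n$ be an integer to be fixed below. Play $(0,1)$ in trials $0,\dots,n$. Then set
$$D=1+|m_{n+1}|+\eta\in[1,3],\qquad U_n=D^2u_*,$$
and follow (8). By Lemma 1 and (2), $2R_T\le(T+1)\ln(U_T/Y_T)+O(\ln T)$. We show that $U_T\le\gamma Y_T$ for all $T\ge n$.

First consider large $Y_T$. For $t>n$, the number $q=\delta_t^2/U_{t-1}$ is at most $4/u_*$. So $e^q\le1+q+cq^2$ for a constant $c$ depending only on $u_*$. Since $\delta_t^2\le4$,
$$U_t-U_{t-1}\le\delta_t^2+4c\ln(U_t/U_{t-1}).$$
Summing gives $U_T\le Y_T+9u_*+4c\ln(U_T/u_*)$. If $U_T>\gamma Y_T$, then
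$$(1-1/\gamma)U_T\le9u_*+4c\ln(U_T/u_*).$$
As $\gamma>1$, this bounds $U_T$ and hence $Y_T$. So there is a constant $y_*$, independent of $n$, such that $U_T\le\gamma Y_T$ whenever $Y_T>y_*$.

Now fix $n\ge y_*/\eta^2$ and suppose $Y_T\le y_*$. For $n<t\le T$, (1) gives
$$y_*\ge\sum_{i=0}^n(x_i-m_t)^2\ge(n+1)(m_{n+1}-m_t)^2 .$$
Thus $|m_t-m_{n+1}|\le\eta$, and so $\delta_t^2\le D^2$. Also
$$Y_n\ge\rho+m_{n+1}^2\ge\alpha(1+|m_{n+1}|)^2\ge\alpha D^2/(1+\eta)^2,$$
so $(U_n/D^2,Y_n/D^2)\in\mathcal C$. Repeated use of Lemma 2 with $s=\delta_t^2/D^2$ gives $(U_T/D^2,Y_T/D^2)\in\mathcal C$. The constraint for $k=0$ is $U_T\le\gamma Y_T$. □

## 3 On-Line Multivariate Gaussian Density Estimation

We now allow any dimension. The lower bounds on $V_T$ must hold even when the learner knows the horizon, so they need a different adversary.

### 3.1 Multivariate Regret Bounds

Our main result is the following.

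**Theorem 3.** *There are absolute constants $c,C>0$ such that for all $d\ge1$, $\rho>0$ and $T\ge Cd^2(1+\rho)^2e^{\rho/2}$,*
$$c\,\Phi(d,\rho)\,T\ \le\ V_T\ \le\ C\,\Phi(d,\rho)\,T .$$
*If also $\rho\le1$, then $V_T=\frac{dT}2\big(\ln\frac1\rho-\ln\ln\frac e\rho+O(1)\big)$, with an absolute implied constant.*

It follows from the explicit bounds in Theorems 4 and 6.

**Theorem 4.** *The following bounds hold. They also apply to the expected regret of randomized strategies.*

*(a) If $T\ge3d\,e^{2\rho+13}$, then $V_T\ge d\big(Te^{-2\rho-13}-\rho-8+\frac12\ln\rho\big)$.*

*(b) If $\rho\ge1$ and $T\ge5e^{\rho/2+14}$, then $V_T\ge\frac12Te^{-\rho/2-14}-18d^2\rho^2$.*

*(c) If $\rho\le1$ and $T\ge d$, then $V_T\ge\frac{dT}2\big(\Lambda-\ln(1+\Lambda)-2\big)$, where $\Lambda=\ln(1/\rho)$.*

**Theorem 5.** *For every $d$ and $\rho$, every horizon-free strategy, and every $f(T)=o(T)$, there is an infinite sequence on which $R_T\ge f(T)$ for infinitely many $T$.*

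**Theorem 6.** *There is a horizon-free strategy, using one eigendecomposition and $O(d^3)$ further operations per trial, with the following guarantee for every sequence and every $T\ge1$. If $\rho\ge100$, then*
$$R_T\le(T+1)\Big(\frac{d-1}4\,e^{-2(\rho-100)}+e^{-(\rho-100)/2}\Big)+\frac d2\ln\big(\rho(T+1)\big).$$
*If $\rho<100$, then with $\theta=\ln(100/\rho)$,*
$$R_T\le\frac{dT}2\big(\theta-\ln(1+\theta)+3\big).$$

We have not optimized the numerical constants. For large $\rho$ the upper and lower bounds differ by a fixed shift in $\rho$, which makes the ratio $C/c$ very large.

### 3.2 Lower Bounds

Nature draws its sequence at random, independently of the learner. In each construction, the covariance of $x_t$ given the past is diagonal, with positive entries $c_{t,i}$. Apply (3) to the learner, and apply (2) and Hadamard's inequality to the best fixed Gaussian. For every strategy, randomized or not, this gives
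$$2\,\mathbb ER_T\ge\sum_{i=1}^d\left[\ln\rho+\sum_{t=1}^T\mathbb E\ln c_{t,i}-(T+1)\,\mathbb E\ln\frac{(Y_T)_{ii}}{T+1}\right]. \tag{9}$$

For (a) and (b) we use a Pólya urn. In each trial a uniformly random ball is drawn, and it is returned together with a new ball of the same color. The learner's cost of tracking the frequency of a rare color will exceed what the zeroth trial costs the best fixed Gaussian.

**Lemma 3.** *Let $a>0$ and $n=\lfloor Te^{-2a-13}\rfloor\ge2$. Suppose the urn starts with $n+1$ balls, of which $k\ge3$ have a given color. Let $p_t$ be the conditional probability of drawing that color in trial $t$, and let $N$ be the number of times it is drawn in $T$ trials. Then*
$$J:=\sum_{t=1}^T\mathbb E\ln p_t-(T+1)\,\mathbb E\ln\frac{a+N}{T+1}\ \ge\ \frac{6n}{k-1}-n-2a-14 .$$

*Proof.* Let $B_t$ be the number of balls of the given color after $t$ draws. It increases by one with probability $p_{t+1}=B_t/(n+t+1)$. A one-step calculation shows that
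$$\psi(B_t)-\psi(n+t+1),\qquad\frac{n+t}{B_t-1},\qquad\frac{(n+t)(n+t-1)}{(B_t-1)(B_t-2)}$$
are martingales. Write $\kappa=\psi(k)-\psi(n+1)\le0$ and $\tau=\ln(1+T/n)$.

Since $\frac1B\ge\frac1{B-1}-\frac1{(B-1)(B-2)}$, the last two martingales give
$$\sum_{t=0}^{T-1}\mathbb E\frac1{B_t}\ge\sum_{t=0}^{T-1}\left(\frac n{(k-1)(n+t)}-\frac{n(n-1)}{(k-1)(k-2)(n+t)(n+t-1)}\right)\ge\frac{n(\tau-1)}{k-1}.$$
By (5) and the first martingale,
$$\sum_{t=1}^T\mathbb E\ln p_t\ge\sum_{t=0}^{T-1}\Big(\kappa+\mathbb E\frac1{2B_t}-\frac1{n+t+1}\Big)\ge T\kappa+\frac{n(\tau-1)}{2(k-1)}-\tau .$$

For the other term of $J$, note that (5) implies $\ln(B-1)\le\psi(B)$. Therefore
$$\ln(a+N)\le\ln(B_T-1+a)\le\psi(B_T)+\frac a{B_T-1}.$$
Also $\psi(n+T+1)-\ln(T+1)\le n/(T+1)$. Taking expectations,
$$(T+1)\,\mathbb E\ln\frac{a+N}{T+1}\le(T+1)\kappa+n+\frac{an}{k-1}.$$
Subtracting and using $\kappa\le0$, we get
$$J\ge\frac{n(\tau-1-2a)}{2(k-1)}-n-\tau.$$
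The choice of $n$ ensures $2a+13\le\tau\le2a+14$, which completes the proof. □

*Proof of Theorem 4.* (a) Let $a=\rho$, so that $n\ge3d$. Start the urn with three balls of each color $1,\dots,d$, and let the remaining balls be blank. Color $i$ produces $x_t=\pm e_i$ with an independent fair sign, and a blank produces $x_t=0$.

Then $c_{t,i}$ is the conditional probability of color $i$. By (1), $(Y_T)_{ii}\le\rho+N_i$, where $N_i$ counts the draws of color $i$. By Lemma 3 with $k=3$, each bracket in (9) is at least $\ln\rho+2n-2\rho-14$. Now use $n\ge Te^{-2\rho-13}-1$.

(b) Let
$$D^2=\frac{4(\rho+1)}{\rho+2},\qquad a=\frac{\rho+1}{D^2}=\frac{\rho+2}4,\qquad n=\lfloor Te^{-\rho/2-14}\rfloor\ge5 .$$
Start the urn with $3$ red balls and $n-2$ white balls. The first coordinate of $x_t$ is $-D/2$ on red and $D/2$ on white. If $d>1$, the rest of $x_t$ is drawn independently and uniformly from $\{\pm e_i/\sqrt{\rho+2}:2\le i\le d\}$. Thus $\|x_t\|\le1$.

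Let $p_t$ and $N$ refer to red. Then $c_{t,1}=D^2p_t(1-p_t)$. Applying (1) with $b$ equal to the mean of $x_1,\dots,x_T$ gives
$$(Y_T)_{11}\le\rho+1+D^2\,\frac{N(T-N)}T\le D^2\,\frac{(a+N)(a+T-N)}T .$$
We apply Lemma 3 to both colors. The first bracket in (9) is at least
$$\ln\frac\rho{D^2}+J_{\rm red}+J_{\rm white}-(T+1)\ln\Big(1+\frac1T\Big)\ge n-4a-28-2\ln4\ge n-\rho-33 .$$

For $i\ge2$ we have $c_{t,i}=\nu:=1/((\rho+2)(d-1))$ and $\mathbb E(Y_T)_{ii}\le\rho+T\nu$. By Jensen's inequality, the $i$th bracket is at least $\ln(\rho/\nu)-\rho/\nu\ge-\rho/\nu$. Altogether,
$$2\,\mathbb ER_T\ge Te^{-\rho/2-14}-\rho-34-(d-1)^2\rho(\rho+2)\ge Te^{-\rho/2-14}-35d^2\rho^2 .$$

(c) Let $p=1/((1+\Lambda)(T+1))$. Draw the $x_t$ independently, giving probability $p/2$ to each of the points $\pm e_i$ and the remaining probability to $0$. Then $c_{t,i}=p$. If $N_i$ counts the occurrences of $\pm e_i$, then
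$$\ln(Y_T)_{ii}\le\ln(\rho+N_i)\le\ln\rho+N_i\ln(1+1/\rho)\le-\Lambda+N_i(1+\Lambda).$$
The right side has expectation at most $1-\Lambda$. So each bracket in (9) is at least $T(\Lambda-\ln(1+\Lambda))-(T+1)$. □

*Proof of Theorem 5.* It suffices to extend an arbitrary prefix $x_1,\dots,x_n$ by some $T\ge1$ points so that $R_{n+T}\ge f(n+T)$. Repeating this step produces the infinite sequence.

Consider the game with parameter $\rho'=\rho+4n$, and mark its quantities with primes. Let $\mathcal A'$ play $(0,I)$ in trial $0$ and then act as $\mathcal A$ does after the prefix. For any continuation of length $T$, the best fixed Gaussian $(\mu,\Sigma)$ in the primed game has $\|\mu\|\le1$ and $\Sigma\preceq(\rho'+1)I$. Since $(x_t-\mu)(x_t-\mu)^\top\preceq4I$,
$$\sum_{t=0}^n2\ell_t(\mu,\Sigma)\le2\ell'_0(\mu,\Sigma)+nd\ln(\rho'+1).$$
Hence $R_{n+T}(\mathcal A)\ge R'_T(\mathcal A')-O(1)$, where the constant depends on neither $T$ nor the continuation. By Theorem 4(a), some continuation makes the right side $\Omega(T)$. This exceeds $f(n+T)$ for large $T$. □

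### 3.3 Upper Bounds

FTL violates condition (i) of Lemma 1 for $F_t=\ln|Y_t|$ by up to $q_t^2/2$. We will dominate this quartic term by a quadratic form, and subtract that form from the precision matrix.

Using only $\|\delta_t\|\le2$ would lose a factor of four in every direction and lead to a slope of order $de^{-\rho/2}$. The next lemma confines that factor to one eigenvalue. Below, $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 4.** *Let $P\succ0$ have largest eigenvalue $\lambda$, and let $\|b\|\le1$. Put $v=Pb/\sqrt{b^\top Pb}$, or $v=0$ if $b=0$. Define*
$$M(P,b)=(P-vv^\top)^2+2(\lambda+\|v\|^2)\,vv^\top .$$
*Then for all $\delta=s(x-b)$ with $\|x\|\le1$ and $0\le s\le1$,*
$$(\delta^\top P\delta)^2\le\delta^\top M(P,b)\,\delta .$$
*Moreover, $W_0=P^{-1/2}M(P,b)P^{-1/2}$ satisfies*
$$0\preceq W_0\preceq4\lambda I,\qquad\mathrm{Tr}\,W_0\le\mathrm{Tr}\,P+3\lambda,\qquad\|W_0\|_F^2\le\mathrm{Tr}\,P^2+16\lambda^2 .$$

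*Proof.* It suffices to take $s=1$. If $b=0$, then $M=P^2$ and $W_0=P$, and the first claim is the Cauchy–Schwarz inequality.

Otherwise, $w=P^{-1/2}v$ is a unit vector. Let $\Pi=I-ww^\top$ and $Q=P-vv^\top=P^{1/2}\Pi P^{1/2}$. Then $Q\succeq0$ and $Qb=0$. Write $\delta^\top P\delta=A+B$, where
$$A=\delta^\top Q\delta=x^\top Q\delta=x^\top Qx,\qquad B=(v^\top\delta)^2 .$$
Since $\|x\|\le1$, we have $A^2\le\delta^\top Q^2\delta$. Also
$$2A+B\le2x^\top Qx+2(v^\top x)^2+2(v^\top b)^2\le2\lambda+2\|v\|^2 .$$
The first claim now follows from $(A+B)^2=A^2+(2A+B)B$.

For the remaining claims, note that
$$W_0=\Pi P\Pi+2(\lambda+\|v\|^2)\,ww^\top,$$
and that the two summands act on orthogonal subspaces. We have $\|v\|^2=w^\top Pw\le\lambda$ and $\mathrm{Tr}(\Pi P\Pi)=\mathrm{Tr}\,P-\|v\|^2$. The three bounds follow. □

We pay for the reduced precision by adding a correction to the log-determinant potential. For $z\ge100$, let
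$$g(z)=\frac{\ln z}{2z}-\frac6{z^{3/2}},\qquad h(z)=-zg'(z).$$
Let $\omega_1=4$ and $\omega_2=\dots=\omega_d=1$. Suppose $Z\succeq100I$ has eigenvalues $z_1\le\dots\le z_d$ and orthonormal eigenvectors $w_1,\dots,w_d$. Define
$$G(Z)=\sum_i\omega_ig(z_i),\qquad H(Z)=\sum_i\omega_ig'(z_i)\,w_iw_i^\top,$$
$$F(Z)=\ln|Z|+G(Z),\qquad K(Z,b)=Z^{-1}-\tfrac12M(Z^{-1},b)+H(Z).$$

**Lemma 5.** *Let $Z\succeq100I$, and let $b$ and $\delta$ be as in Lemma 4. Then $K=K(Z,b)$ satisfies*
$$K\succeq\tfrac12Z^{-1},\qquad\delta^\top K\delta\le F(Z+\delta\delta^\top)-F(Z),\qquad-\ln|K|\le F(Z).$$

*Proof.* Let $P=Z^{-1}$, so that $\lambda=1/z_1\le0.01$. We use the properties of $g$ and $h$ in Lemma 6 of the appendix. We can write $K=P^{1/2}(I-W)P^{1/2}$, where
$$W=\tfrac12W_0+W_1,\qquad W_1=\sum_i\omega_ih(z_i)\,w_iw_i^\top .$$
Since $0\le h\le0.024$, Lemma 4 gives $0\preceq W\preceq\frac12I$. This proves the first claim.

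For the second, let $Z'=Z+\delta\delta^\top$, and note that $G(Z')=\mathrm{Tr}\,g(Z')+3g(\lambda_{\min}(Z'))$. As $g$ is convex, Jensen's inequality gives $\mathrm{Tr}\,g(Z')\ge\sum_ig(w_i^\top Z'w_i)$. As $g$ is decreasing, $g(\lambda_{\min}(Z'))\ge g(w_1^\top Z'w_1)$. Using convexity once more,
$$G(Z')\ge\sum_i\omega_i\,g\big(z_i+(w_i^\top\delta)^2\big)\ge G(Z)+\delta^\top H(Z)\delta .$$
With $q=\delta^\top P\delta$, Lemma 4 also gives
$$\ln|Z'|-\ln|Z|=\ln(1+q)\ge q-\tfrac12q^2\ge\delta^\top\big(P-\tfrac12M(P,b)\big)\delta .$$
Adding these two inequalities proves the second claim.

For the third, Lemma 4 gives
$$\mathrm{Tr}\,W\le\sum_i\omega_i\Big(\frac1{2z_i}+h(z_i)\Big),\qquad
\|W\|_F^2\le\tfrac12\|W_0\|_F^2+2\|W_1\|_F^2\le\sum_i\omega_i\Big(\frac3{z_i^2}+8h(z_i)^2\Big).$$
By Lemma 6, the two right sides sum to at most $G(Z)$. Since $-\ln(1-x)\le x+x^2$ on $[0,\frac12]$, we conclude that
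$$-\ln|K|\le\ln|Z|+\mathrm{Tr}\,W+\|W\|_F^2\le F(Z). \qquad\square$$

*Proof of Theorem 6.* Let $Z_t=100I+S_t$ and $\theta=\max\{0,\ln(100/\rho)\}$. The strategy plays $(0,\rho I)$ in trial $0$. In trial $t\ge1$ it plays $(m_t,(tK_t)^{-1})$, where
$$K_t=K(Z_{t-1},m_t)+50\,\theta\,Z_{t-1}^{-2}.$$
This matrix is positive definite by Lemma 5.

*Case $\rho\ge100$.* Here $\theta=0$. By Lemma 5, we may apply Lemma 1 with $F_t=F(Z_t)$, and $F_0\ge0$. Let $a=\rho-100$, and let $z_i$ be the eigenvalues of $Z_T$. Then $Y_T$ has eigenvalues $z_i+a$. Lemma 7 of the appendix, with $\beta=\omega_i/2$, gives
$$F_T-\ln|Y_T|\le\sum_i\Big(\frac{\omega_i\ln z_i}{2z_i}-\ln\Big(1+\frac a{z_i}\Big)\Big)\le2e^{-a/2}+\frac{d-1}2e^{-2a}.$$
Substituting into (4) gives the stated bound.

*Case $\rho<100$.* We use the potential
$$F_t=F(Z_t)+d\ln2-d\ln(1+\theta)+\theta\big(d-100\,\mathrm{Tr}\,Z_t^{-1}\big).$$
By the Sherman–Morrison formula,
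$$\mathrm{Tr}\,Z_{t-1}^{-1}-\mathrm{Tr}\,Z_t^{-1}=\frac{\delta_t^\top Z_{t-1}^{-2}\delta_t}{1+\delta_t^\top Z_{t-1}^{-1}\delta_t}\ge\tfrac12\,\delta_t^\top Z_{t-1}^{-2}\delta_t .$$
Together with Lemma 5, this gives condition (i).

For (ii), let $\xi_i\in(0,1]$ be the eigenvalues of $100Z_{t-1}^{-1}$. Since $K_t\succeq\frac12(Z_{t-1}^{-1}+100\,\theta Z_{t-1}^{-2})$,
$$-\ln|K_t|\le\ln|Z_{t-1}|+d\ln2-\sum_i\ln(1+\theta\xi_i)\le F_{t-1}.$$
The last step uses $G\ge0$ and $\ln(1+\theta)-\ln(1+\theta\xi)\le\theta(1-\xi)$.

It remains to evaluate (4). Let $z$ be an eigenvalue of $Z_T$ and put $\xi=100/z$. The corresponding eigenvalue of $Y_T$ is $z(1-\xi+\xi e^{-\theta})$, which is at least $ze^{-\theta\xi}$ by convexity. Also $G(Z_T)\le0.024(d+3)<0.1d$. Hence
$$F_T-\ln|Y_T|\le d\big(\theta-\ln(1+\theta)+1\big),\qquad d\ln\rho-F_0\le-d\big(\theta-\ln(1+\theta)\big).$$
The stated bound follows from (4) and $T+1+\ln(T+1)\le3T$. □

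*Proof of Theorem 3.* We start with the lower bound, taking $C$ sufficiently large and $c$ sufficiently small. For $\rho\ge1$, Theorem 4(b) gives $V_T\ge 2cTe^{-\rho/2}$. This suffices unless $de^{-2\rho}>e^{-\rho/2}$. In that case $e^{2\rho}<de^{\rho/2}$, so $T\ge Cd(1+\rho)^2e^{2\rho}$, and Theorem 4(a) gives $V_T\ge 2c\,dTe^{-2\rho}$.

For $e^{-5}\le\rho<1$, Theorem 4(a) gives $V_T=\Omega(dT)$. For $\rho<e^{-5}$, Theorem 4(c) gives $V_T\ge dT\ln(1/\rho)/10$.

The upper bound for $\rho<100$ is immediate from Theorem 6. For $\rho\ge100$, write $T=se^{\rho/2}$, where $s\ge d^2(1+\rho)^2$. Then
$$d\ln(\rho(T+1))\le d(2\rho+\ln2s)=O(s)=O(Te^{-\rho/2}),$$
so the logarithmic term in Theorem 6 is absorbed.

The expansion for $\rho\le1$ follows from Theorems 4(c) and 6, since $\theta=\Lambda+\ln100$ and $1+\Lambda=\ln(e/\rho)$. □

## 4 Conclusion and Open Questions

Linear worst-case regret is unavoidable in this game. The optimal slope is nevertheless far smaller than that of FTL when $\rho$ is very large or very small, and it is attained up to absolute constants by an explicit correction to the sample precision matrix.

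The exact slope remains open for $d\ge2$, and also for $d=1$ when the horizon is known. Theorem 3 does not describe horizons below its threshold. Finally, Corollary 1 shows that for small $\rho$, a univariate strategy with near-optimal slope cannot keep FTL's guarantee of $\limsup R_T/T\le0$ on each fixed sequence. It would be interesting to find the best slope compatible with that guarantee for all $d$ and $\rho$.

## Appendix

**Lemma 6.** *On $[100,\infty)$, the function $g$ is convex and decreasing, $0\le h\le g\le0.024$, and*
$$\frac1{2z}+h(z)+\frac3{z^2}+8h(z)^2\le g(z).$$

*Proof.* Differentiation gives
$$h(z)=\frac{\ln z-1-18z^{-1/2}}{2z},\qquad g''(z)=\frac{\ln z-1.5-22.5z^{-1/2}}{z^3},\qquad g(z)-h(z)=\frac1{2z}+\frac3{z^{3/2}}.$$
All three are positive for $z\ge100$. Also $g(z)\le(\ln100)/200<0.024$.

Since $8h(z)^2\le2(\ln z-1)^2/z^2$, the last claim follows from $3z^{-1/2}+2(\ln z-1)^2z^{-1/2}\le3$. The first term here is at most $0.3$. The second is largest at $z=e^5$, where it equals $32e^{-5/2}<2.7$. □

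**Lemma 7.** *For $z\ge100$, $a\ge0$ and $0<\beta\le2$,*
$$\frac{\beta\ln z}z-\ln\Big(1+\frac az\Big)\le\beta e^{-a/\beta}.$$

*Proof.* Let $\xi=\beta(\ln z)/z$. Then $\xi\le1$ and $\xi^2\le\beta/z$, so $e^\xi\le1+\xi+\xi^2\le1+\beta(\ln z+1)/z$. If the left side of the claim is positive, it is at most
$$e^\xi-1-\frac az\le\frac\beta z\Big(1+\ln\big(ze^{-a/\beta}\big)\Big)\le\beta e^{-a/\beta},$$
where the last step uses $1+\ln y\le y$. □
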